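# Minimax Rates for Nonparametric Link Prediction in Dynamic Networks of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Chakrabarti and Jordan proved that a kernel estimator of link probabilities is consistent when a Markov sequence of graphs on a fixed node set is observed for $T\to\infty$ steps. We give finite-sample rates that hold uniformly in the number of nodes and need no Markov or mixing assumption. Suppose the link probability is $\alpha$-Hölder in a $k$-dimensional neighborhood summary, edges are conditionally independent, and $q$ node pairs are scored. For $k\ne2\alpha$, the minimax squared error over stationary graph sequences is of order
$$(qT)^{-2\alpha/(2\alpha+k)}+T^{-\min(1,\,2\alpha/k)}.$$
One estimator attains this rate for every $\alpha\in(0,1]$, and the same bound holds on average over time without stationarity. Thus a larger network substitutes for a longer history, but only up to a threshold. For stationary sequences with $K$ feature values, we also show that the original estimator has squared error $O(K\log T/T)$, which is optimal for $K\le T^{1-\delta}$.

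## 1. Introduction

A link predictor for an evolving graph can learn from two sources: earlier snapshots, and other parts of the network. Sarkar et al. (2012) combine the two by kernel regression on features of a node pair and of its neighborhood. Their Theorem 3.1 states that this estimator is consistent, and the journal version (Sarkar et al., 2014) adds weak convergence. These guarantees have two limitations. First, they fix the number of nodes $n$, so they do not measure what is gained by pooling across the network. Yet the co-authorship graphs in the original experiments have thousands of nodes and at most eleven snapshots. Second, the proofs rest on the mixing of a Markov chain whose states are tuples of whole graphs, and nothing in the model controls how fast this chain mixes.

We replace mixing by a counting argument. A prediction is poor when few similar pairs have been seen, but every such prediction supplies new observations. The difficulty specific to networks is that an entire snapshot must be predicted before any of it is revealed, so many pairs can enter an unexplored region of feature space together. We choose the resolution locally, which limits the cost of such a visit to the squared smoothness error at the scale of the region.

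The paper has four results.

(1) *Rates for every network size:* We bound the error jointly in $n$ and $T$, with an estimator that adapts to the smoothness (Theorem 3.1). Edges within a snapshot may be dependent.

(2) *Short sequences:* When the current features are represented in the past, consistency holds as the network grows, even with $T$ fixed (Proposition 3.5).

(3) *A rate for the original estimator:* We bound its error uniformly over link functions (Theorem 4.1), which contains the 2012 theorem. Under stationarity the bound does not involve the number of graph states. The proof uses a maximal inequality for sums taken backward in time.

(4) *Matching lower bounds:* For conditionally independent edges, no estimator improves the stationary rate in (1), except possibly by a logarithm when $(k,\alpha)=(2,1)$. The stationary rate in (3) is optimal for one query pair when $K\le T^{1-\delta}$ (Theorem 5.1).

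Section 2 defines the model and the estimators. Sections 3 and 4 prove the upper bounds, and Section 5 the lower bounds. Section 6 discusses earlier work and the ideas borrowed from it, and Section 7 concludes.

## 2. Proposed Method

We use the model of Sarkar et al. (2012). Each snapshot $G_t$ is a directed graph on $n$ nodes, with $N=n(n-1)$ ordered pairs. For a pair $a=(i,j)$, let $Y_t(a)$ indicate its edge, and let $\psi_t(a)=(s_t(i,j),d_t(i))$ be its feature. The pair feature $s_t(i,j)$ lies in a finite set $S$. For each $s\in S$, the *datacube* $d_t(i)$ records the number $\eta(s)$ of pairs with feature $s$ in the two-hop neighborhood of $i$ at time $t-1$, and the number $\eta^+(s)$ of these that are linked at time $t$.

Time is indexed so that features are available from $t=0$. At time $T$ we have therefore seen $T$ transitions. Let $\mathcal F_t$ be the history up to time $t$. The features are $\mathcal F_t$-measurable, and
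$$P(Y_{t+1}(a)=1\mid\mathcal F_t)=g(\psi_t(a)).\tag{1}$$

To measure dependence within a snapshot, fix $\rho\ge1$ such that, for all $t$, all sets $A$ of pairs and all real $\theta$,
$$E\Big[\exp\Big(\theta\sum_{a\in A}\{Y_{t+1}(a)-g(\psi_t(a))\}\Big)\,\Big|\,\mathcal F_t\Big]\le e^{\rho|A|\theta^2/8}.\tag{2}$$
By Hoeffding's lemma, $\rho=N$ is always valid, so (2) excludes no model. For conditionally independent edges, $\rho=1$ is valid.

Some statements use one of the following conditions.

- The sequence is *stationary* if $(\psi_t,G_{t+1})_{t\ge0}$ is strictly stationary. Ergodicity is not required.
- It is *$M$-state Markov* if $\psi_t$ is a fixed function of a window $Z_t$ of recent snapshots, and $Z_t$ is a time-homogeneous $\mathcal F_t$-Markov chain with $M$ reachable states. The initial law is arbitrary. This is the setting of the 2012 theorem.

RISK. Fix a set $\mathcal P$ of $q$ pairs to be scored, and put $\nu=q/\rho$. The risk of a prediction $\tilde g_t$ made at time $t$ is
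$$R_t(\tilde g)=\frac1q\sum_{a\in\mathcal P}E\big(\tilde g_t(a)-g(\psi_t(a))\big)^2 .$$
The original theorem concerns $q=1$. Scoring the whole graph means $q=N$.

SMOOTHNESS. Let $\phi$ be a known map from datacubes to $[0,1]^k$, such as a vector of link frequencies or normalized counts. In Section 3 we assume that, for unknown $\alpha\in(0,1]$ and $\Lambda\ge1$,
$$|g(s,Q)-g(s,Q')|\le\Lambda\|\phi(Q)-\phi(Q')\|_\infty^\alpha .\tag{3}$$
For fixed $n$ this is no restriction: every $g$ satisfies (3) with $\phi(Q)=Q/N$, $\alpha=1$ and $\Lambda=N$.

ESTIMATOR. Two features share a *level-$j$ cell* if they have the same $s$ and their summaries $\phi$ lie in the same dyadic cube of side $2^{-j}$. There are $K_j=|S|2^{kj}$ such cells.

The base estimator $g^{\beta,J}$ has parameters $\beta\in[0,1]$ and an integer $J\ge0$. Call a level-$j$ cell *ready* at time $t$ if it contains at least $\rho4^{\beta j}$ of the past observations $(\psi_u(a),Y_{u+1}(a))$, $u<t$. Given a query, find the largest $j\le J$ for which its level-$j$ cell is ready, and predict the fraction of links among the observations in that cell. If there is no such $j$, predict $1/2$.

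CHOOSING THE PARAMETERS. Define
$$F(\beta,J)=4^{-\beta J}+\frac{K_J}{\nu T}+\frac1T\sum_{j=0}^JK_j4^{-\beta j},\qquad \Psi(\beta)=\min_{J\ge0}F(\beta,J).$$
Since $F(\beta,J)\to\infty$ uniformly in $\beta$ as $J\to\infty$, the function $\Psi$ is continuous. It is also nonincreasing and at least $1/T$.

For $i=1,2,\dots$, let $\beta_i$ be the smallest $\beta\in[0,1]$ with $\Psi(\beta)\le2^i\Psi(1)$, and let $J_i$ minimize $F(\beta_i,\cdot)$. The list ends at the first $i$ with $\beta_i=0$. Write $g^i=g^{\beta_i,J_i}$, and define the observed loss
$$\ell_t(g^i)=\frac1q\sum_{a\in\mathcal P}\big(g^i_t(a)-Y_{t+1}(a)\big)^2 .$$
The *sequential estimator* $\tilde g_t$ is the average of the $g_t^i$ with weights proportional to $2^{-i}\exp\{-\frac12\sum_{u<t}\ell_u(g^i)\}$.

For a prediction at the single time $T$, let $\tilde g_T^{(t)}$ be the output of the same procedure started at time $T-t$, so that it sees only the last $t$ transitions. The *final estimator* is $\bar g_T=T^{-1}\sum_{t=0}^{T-1}\tilde g_T^{(t)}$. Neither estimator uses $\alpha$ or $\Lambda$.

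## 3. Consistency and Rate of the Estimator

Below, $C$ denotes an absolute constant that may change from line to line. Subscripts indicate dependence on parameters. Put
$$\tau_T=\begin{cases}T^{-2\alpha/k}&k>2\alpha,\\ T^{-1}\log(2T)&k=2\alpha,\\ T^{-1}&k<2\alpha.\end{cases}$$

**Theorem 3.1** (Rate for every network size). *Assume (1)–(3). For all $n$, $\mathcal P$ and $T\ge1$:*

*(a) With no further assumption, $T^{-1}\sum_{t<T}R_t(\tilde g)\le C\Lambda^2\Psi(\alpha)$.*

*(b) If the sequence is stationary, $R_T(\bar g)\le C\Lambda^2\Psi(\alpha)$.*

*(c) If it is $M$-state Markov, $R_T(\bar g)\le CM\Lambda^2\Psi(\alpha)$.*

*In each bound, $\Psi(\alpha)$ may be replaced by*
$$C_{\alpha,k}\,|S|\,\big[(\nu T)^{-2\alpha/(2\alpha+k)}+\tau_T\big].\tag{4}$$

For example, score the whole graph. Under arbitrary dependence between edges we may take $\nu=1$, and (4) is $O(T^{-2\alpha/(2\alpha+k)})$ uniformly in $n$. Under conditional independence $\nu=n(n-1)$. If $k>2\alpha$, the bound then improves with $n$ until $n\asymp T^{\alpha/k}$, where it reaches $T^{-2\alpha/k}$.

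*Proof.* Lemma 3.4 below shows that $T^{-1}\sum_{t<T}R_t(g^{\beta,J})\le C\Lambda^2F(\beta,J)$ whenever $\beta\le\alpha$. We first transfer this bound to $\tilde g$.

The function $e^{-\|z\|_2^2/2}$ is concave on the Euclidean unit ball, because its Hessian is a positive multiple of $zz^\top-I$. Hence $e^{-\ell_t/2}$ is a concave function of the prediction vector in $[0,1]^q$. Let $\Omega_t=\sum_i2^{-i}\exp\{-\frac12\sum_{u<t}\ell_u(g^i)\}$. Then $\Omega_0\le1$, and Jensen's inequality gives $\Omega_{t+1}/\Omega_t\le e^{-\ell_t(\tilde g)/2}$. Multiplying over $t$ and keeping one term of $\Omega_T$ yields
$$\sum_{t<T}\ell_t(\tilde g)\le\sum_{t<T}\ell_t(g^i)+2i\log2\qquad\text{for every }i.$$
By (1), $E\ell_t$ equals $R_t$ plus a term that does not depend on the predictor. So the same inequality holds for the risks.

Take the least $i\ge1$ with $\Psi(\alpha)\le2^i\Psi(1)$. It belongs to the list because $\Psi(\alpha)\le\Psi(0)$, and it satisfies $\beta_i\le\alpha$. Both $\Psi(\beta_i)$ and $i/T$ are at most $2^i\Psi(1)\le2\Psi(\alpha)$. This proves (a).

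By convexity, $R_T(\bar g)\le T^{-1}\sum_{t<T}R_T(\tilde g^{(t)})$. Under stationarity, $R_T(\tilde g^{(t)})=R_t(\tilde g)$, which gives (b). In the Markov case, let $R^z_t$ be the risk for the chain started at $z$. This chain inherits (1) and (2), and
$$R_T(\tilde g^{(t)})=\sum_zP(Z_{T-t}=z)R_t^z(\tilde g)\le\sum_zR^z_t(\tilde g).$$
Applying (a) to each $z$ gives (c).

It remains to obtain (4). Risks are at most one, so we may assume $\nu T\ge1$. Choose $J$ with
$$2^J\le\min\{(\nu T)^{1/(2\alpha+k)},T^{1/k}\}<2^{J+1}.$$
The first two terms of $F(\alpha,J)$ are at most $C|S|[(\nu T)^{-2\alpha/(2\alpha+k)}+T^{-2\alpha/k}]$, and $T^{-2\alpha/k}\le C\tau_T$. The third is $|S|T^{-1}\sum_{j\le J}2^{(k-2\alpha)j}\le C_{\alpha,k}|S|\tau_T$. □

The lemmas use the following notation. Fix a set $x$ of features, and let $w_t$ be the fraction of scored pairs whose feature at time $t$ lies in $x$. For $u\le v$, define
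$$V_{u,v}=\frac1\rho\sum_{u\le t<v}\#\{a:\psi_t(a)\in x\},\qquad U_{u,v}=\nu\sum_{u\le t<v}w_t,$$
$$W_{u,v}=\frac1\rho\sum_{u\le t<v}\ \sum_{a:\psi_t(a)\in x}\{Y_{t+1}(a)-g(\psi_t(a))\}.$$
Then $|W_{u,v}|\le V_{u,v}$ and $U_{u,v}\le V_{u,v}$. The increment $V_{t,t+1}$ is $\mathcal F_t$-measurable, and (2) gives
$$E\big[e^{\theta W_{t,t+1}-\theta^2V_{t,t+1}/8}\mid\mathcal F_t\big]\le1\qquad(\theta\in\mathbb R).\tag{5}$$
For $r>0$, put
$$h_{u,v}(r)=\frac{|W_{u,v}|}{r+V_{u,v}},\qquad H_u(r)=\sup_{v\ge u}h_{u,v}(r).$$
We display the dependence on $x$ only when needed. We use Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $e^y$ with probability at most $e^{-y}$.

**Lemma 3.2.** *For $\delta\ge0$, $E(H_u(r)^2-\delta)_+\le e^{-8r\delta}/(4r)$.*

*Proof.* Let $y>0$ and $\theta=8y$. If $W_{u,v}>y(r+V_{u,v})$, then $\theta W_{u,v}-\theta^2V_{u,v}/8>8ry^2$. Applying (5) and Ville's inequality to both signs gives $P(H_u(r)^2>y^2)\le2e^{-8ry^2}$. Integrate over $y^2>\delta$. □

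The next lemma separates the cost of predicting a whole snapshot at once from the cost of noise.

**Lemma 3.3.** *On every sample path, for every nonincreasing $f:[0,\infty)\to[0,\infty)$,*
$$\sum_{t\ge v}w_tf(U_{v,t})\le f(0)+\frac1\nu\int_0^\infty f(y)\,dy.$$

*Proof.* The interval $[U_{v,t},U_{v,t+1}]$ has length $\nu w_t\le\nu$. For $y$ in this interval, $f(U_{v,t})\le f((y-\nu)_+)$. So $\nu$ times the sum is at most $\int_0^\infty f((y-\nu)_+)\,dy$. □

**Lemma 3.4.** *If $\beta\le\alpha$, then $T^{-1}\sum_{t<T}R_t(g^{\beta,J})\le C\Lambda^2F(\beta,J)$.*

*Proof.* Write $r_j=4^{\beta j}$. For a level-$j$ cell $x$, define the random nonincreasing function
$$f_x(y)=\frac{8\Lambda^2}{r_j}I\{y<r_j\}+18\Big(H_0^x(r_j+y)^2-\frac1{r_J}\Big)_+ .$$
We claim that a query at time $t$, with cells $x_0\supset\dots\supset x_J$, has squared error at most
$$\frac{20\Lambda^2}{r_J}+\sum_{j=0}^Jf_{x_j}\big(U_{0,t}(x_j)\big).\tag{6}$$

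If no cell is ready, then $U_{0,t}(x_0)<r_0=1$ and the term $j=0$ exceeds one. Otherwise, let $j$ be the level used. In $x_j$ we have $V_{0,t}\ge\max(r_j,U_{0,t})$, so $|W_{0,t}|/V_{0,t}\le3H_0(r_j+U_{0,t})$. By (3), $g$ varies by at most $\Lambda r_j^{-1/2}$ on $x_j$. The squared error is therefore at most
$$2\Lambda^2/r_j+18H_0(r_j+U_{0,t})^2 .$$
If $j=J$, this is at most (6). If $j<J$, then $x_{j+1}$ is not ready, so $U_{0,t}(x_{j+1})<r_{j+1}$. The indicator term of $f_{x_{j+1}}$ then covers $2\Lambda^2/r_j\le8\Lambda^2/r_{j+1}$. This proves the claim.

Lemma 3.2 gives $Ef_x(0)\le C\Lambda^2/r_j$. Using also $e^{-8r/r_J}\le(1+r/r_J)^{-1}$, we get
$$E\int_0^\infty f_x\le8\Lambda^2+\frac92\int_{r_j}^\infty\frac{dr}{r(1+r/r_J)}=8\Lambda^2+\frac92\log\Big(1+\frac{r_J}{r_j}\Big)\le C\Lambda^2(1+J-j).$$
Since $\sum_{j\le J}K_j(1+J-j)\le4K_J$, summing over the cells of all levels gives
$$\sum_xE\int_0^\infty f_x\le C\Lambda^2K_J.\tag{7}$$
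Now average (6) over the scored pairs and over $t<T$, and apply Lemma 3.3 in each cell. The constant term, the integrals (7), and the values $f_x(0)$ give the three terms of $F(\beta,J)$. □

The term $\tau_T$ can be avoided when the current features have appeared before. Let $\bar w(x)=T^{-1}\sum_{t<T}w_t(x)$. For $\Gamma\ge1$, define
$$\Delta_{J,\Gamma}=E\sum_{x\text{ of level }J}\big(w_T(x)-\Gamma\bar w(x)\big)_+ .$$
The sum inside the expectation can be computed from the data.

**Proposition 3.5** (Short sequences). *Under (1)–(3) alone, for $\beta\le\alpha$ and every $T\ge1$,*
$$R_T(g^{\beta,J})\le C\Lambda^2\Big(4^{-\beta J}+\frac{\Gamma K_J}{\nu T}\Big)+\Delta_{J,\Gamma}.$$

*Proof.* At time $T$, the sum in (6) is a function $e(x_J)$ of the finest cell. Squared errors are at most one, so
$$R_T\le\frac{20\Lambda^2}{r_J}+E\sum_{x_J}w_T(x_J)\min\{1,e(x_J)\}\le\frac{20\Lambda^2}{r_J}+\Delta_{J,\Gamma}+\Gamma E\sum_{x_J}\bar w(x_J)e(x_J).$$
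The last sum equals $(\nu T)^{-1}\sum_xU_{0,T}(x)f_x(U_{0,T}(x))$, taken over the cells of all levels. Since $yf_x(y)\le\int_0^\infty f_x$, the result follows from (7). □

For instance, fix $T,S,k,\alpha,\Lambda$ and let $\nu\to\infty$. Suppose $w_T(x)-w_{T-1}(x)\to0$ in probability for each cell. Then $\Delta_{J,T}\to0$ for each $J$, so $g^{\alpha,J}$ is consistent if $J\to\infty$ slowly enough. One observed transition suffices.

## 4. Rate of the Original Kernel Estimator

We now drop (3) and consider the estimator of Sarkar et al. (2012), in the pairwise form in which they define it:
$$\hat g_T(a)=\frac{\sum_{t<T,\,a'}\mathrm{Sim}(\psi_T(a),\psi_t(a'))\,Y_{t+1}(a')}{\sum_{t<T,\,a'}\mathrm{Sim}(\psi_T(a),\psi_t(a'))}.$$
Here $\mathrm{Sim}((s,Q),(s',Q'))=I\{s=s'\}\,b^{D(Q,Q')}$, with bandwidth $b\in(0,1)$. The distance $D$ sums, over $S$, the total variation distances between the Beta posteriors of the two datacubes. We set $\hat g_T=1/2$ if the denominator vanishes.

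As in their Lemma 3.4, distinct datacubes are taken to be at distance at least $\epsilon>0$. Adding one to both Beta parameters ensures this. We use only that identical features get weight 1, and that all others get weight at most $\lambda=b^\epsilon$.

**Theorem 4.1** (Original estimator). *Assume (1) and (2), and suppose the features of the scored pairs take at most $K$ values. If the sequence is stationary, then for all $T\ge1$,*
$$R_T(\hat g)\le C\Big[\frac KT\Big(1+\frac{\log(2T)}\nu\Big)+\frac{KN\lambda}q\Big].$$
*If it is $M$-state Markov, the bound holds with an additional factor $M$.*

For fixed $n$ and any $b\to0$, the second statement gives the 2012 theorem, uniformly over $g$ and the initial law. In the first statement, the last term is negligible once $\lambda\le1/(NT)$. If neighborhoods have at most $n_0$ nodes, then $K\le|S|(n_0^2+1)^{2|S|}$, whatever the value of $n$.

*Proof.* Let $x$ range over the $K$ feature values, and put
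$$B=1+\lambda NT/\rho,\qquad \Theta=1+\log(2T)/\nu+\lambda NT/q.$$
We must show that $R_T(\hat g)\le CK\Theta/T$, with the extra factor $M$ in the Markov case.

For a query with feature $x$, the observations with other features have total weight $\rho B'$ for some $B'\le B$. The error is at most $(|W_{0,T}|+B')/(V_{0,T}+B')$, and this ratio is nondecreasing in $B'$. Hence
$$R_T(\hat g)\le\sum_xE[w_T\mathcal E_{0,T}^2],\qquad \mathcal E_{u,t}=\frac{|W_{u,t}|+B}{V_{u,t}+B}.$$
This also covers a vanishing denominator, where $\mathcal E_{0,T}=1$.

Take $u\le v\le t$ and write $U=U_{v,t}\le V_{v,t}$. Splitting $W_{u,t}$ at $v$ gives
$$\mathcal E_{u,t}\le h_{u,v}(1+U)+2H_v(1+U)+\frac B{B+U}.$$
By the Cauchy–Schwarz inequality,
$$\mathcal E_{u,t}^2\le6\Big[h_{u,v}(1+U)^2+H_v(1+U)^2+\frac{B^2}{(B+U)^2}\Big].\tag{8}$$
Apply Lemma 3.3, with the functions set to zero beyond $\nu T$, and then Lemma 3.2. For every $v$,
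$$E\sum_{t=v}^{v+T-1}w_t\Big[\frac1{1+U_{v,t}}+H_v(1+U_{v,t})^2+\frac{B^2}{(B+U_{v,t})^2}\Big]\le3+\frac{2\log(1+\nu T)+B}\nu\le C\Theta.\tag{9}$$
The last step uses $\log(1+\nu T)\le\nu+\log T$.

*Stationary case.* We have
$$E[w_T\mathcal E_{0,T}^2]=\frac1T\sum_{t=T}^{2T-1}E[w_t\mathcal E_{t-T,t}^2].$$
Use (8) with $u=t-T$ and $v=T$. Its last two terms are controlled by (9).

For the first term, replace the increments of $V$ and $W$ by zero at every step with $V_{t,t+1}>T^2$. The choice is $\mathcal F_t$-measurable, so (5) is preserved. Let $H^-(r)$ be $\max_{u\le T}h_{u,T}(r)$ computed from this thinned sequence. If $V_{u,T}\le T^2$, no step of $[u,T)$ was removed. If $V_{u,T}>T^2$, then $h_{u,T}(r)\le2H_u(T^2)$. In both cases,
$$h_{u,T}(r)^2\le H^-(r)^2+4\sum_{u'<T}H_{u'}(T^2)^2 .$$
The second term has mean at most $1/T$, by Lemma 3.2. The thinned sequence has $V_{0,T}\le T^3$. Lemma 3.3 and Lemma 4.2 below therefore give
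$$E\sum_{t=T}^{2T-1}w_t\,h_{t-T,T}(1+U_{T,t})^2\le2+\frac1\nu E\int_1^\infty H^-(r)^2dr\le C\Theta .$$
Summing over $x$ completes this case.

*Markov case.* Use (8) with $u=0$, $t=T$ and $1\le v\le T$. Given $\mathcal F_v$, on the event $Z_v=z$, the future is a fresh chain started at $z$, while $h_{0,v}(\cdot)$ is fixed. Bound $I\{Z_v=z\}$ by one, and integrate over the past using $Eh_{0,v}(r)^2\le1/r$. This gives
$$E[w_T\mathcal E_{0,T}^2]\le6\sum_zE_z\Big[w_{T-v}\Big\{\frac1{1+U}+H_0(1+U)^2+\frac{B^2}{(B+U)^2}\Big\}\Big],\qquad U=U_{0,T-v}.$$
Average over $v$, apply (9) for each $z$, and sum over $x$. □

Backward sums are not martingales, since the network can leave a feature just after an unusual run of outcomes. A separate union bound at each scale would give $\log^2L$ in the next lemma. We use one union bound for all scales together.

**Lemma 4.2** (Backward maximal inequality). *Let the increments $V_{t,t+1}\ge0$ be $\mathcal F_t$-measurable and $W_{t,t+1}$ be $\mathcal F_{t+1}$-measurable, and suppose they satisfy (5). If $V_{0,T}\le L$ for an integer $L\ge1$, then*
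$$E\int_1^\infty\max_{u\le T}h_{u,T}(r)^2\,dr\le C\log(2L).$$

*Proof.* Let $J=\lceil\log_2L\rceil$. Fix $m\in\{1,\dots,L\}$, which serves as a guess for $V_{0,T}$. Define
$$\sigma_{-1}=T\wedge\inf\{t<T:V_{0,t+1}>m\},\qquad \sigma_j=\sigma_{-1}\wedge\inf\{t:V_{0,t}\ge m-2^j\}\quad(0\le j\le J).$$
These are stopping times, because $V_{0,t+1}$ is $\mathcal F_t$-measurable. They satisfy $0=\sigma_J\le\dots\le\sigma_0\le\sigma_{-1}$ and $V_{\sigma_j,\sigma_{j-1}}\le2^j$. Put
$$A_j=\max_{\sigma_j\le t\le\sigma_{j-1}}|W_{\sigma_j,t}|,\qquad X_m=\sum_{j=0}^J2^{-j}A_j^2 .$$

Ville's inequality from time $\sigma_j$, with $\theta=\pm4y/2^j$, gives
$$P(A_j>y\mid\mathcal F_{\sigma_j})\le2e^{-2y^2/2^j}.$$
Hence $E[e^{2^{-j}A_j^2}\mid\mathcal F_{\sigma_j}]\le3$. Since $A_j$ is $\mathcal F_{\sigma_{j-1}}$-measurable, successive conditioning yields $Ee^{X_m}\le3^{J+1}$. By Jensen's inequality,
$$E\max_{m\le L}X_m\le\log(L3^{J+1})\le C\log(2L).\tag{10}$$

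Now fix a sample path and take $m=\max(1,\lceil V_{0,T}\rceil)$, so that $\sigma_{-1}=T$. Each $u<T$ lies in some $[\sigma_j,\sigma_{j-1})$, and then $|W_{u,T}|\le2\sum_{i\le j}A_i$. If $j\ge1$, then $V_{0,u}<m-2^{j-1}$, so $1+V_{u,T}\ge2^{j-1}$. This last bound also holds for $j=0$. Therefore, for $r\ge1$,
$$\max_{u\le T}h_{u,T}(r)\le4\sum_{i=0}^J\frac{A_i}{r\vee2^i}.$$
For $i\le j$,
$$\int_0^\infty\frac{dr}{(r\vee2^i)(r\vee2^j)}=2^{-j}\big(2+(j-i)\log2\big).$$
Writing $a_i=2^{-i/2}A_i$ and using $2a_ia_j\le a_i^2+a_j^2$, we conclude that
$$\int_1^\infty\max_uh_{u,T}(r)^2dr\le16\sum_{i,j}a_ia_j\,(2+|i-j|)\,2^{-|i-j|/2}\le CX_m .$$
The lemma follows from (10). □

## 5. Lower Bounds

The examples in this section are stationary and Markov, with conditionally independent edges, so $\nu=q$. Their features depend only on node labels and on two-hop neighborhoods in the last two snapshots. They therefore belong to the original model.

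**Theorem 5.1** (Optimality).

*(a) Fix $k\ge1$ and $\alpha\in(0,1]$. Let $q,T\ge1$ and $n^2\ge C_k(q+T^{1/k})$. There are features with $|S|=k+3$, a summary $\phi$, and $q$ scored pairs such that every estimator has*
$$R_T\ge c_{\alpha,k}\big[(qT)^{-2\alpha/(2\alpha+k)}+\tau_T\big]$$
*in some stationary model satisfying (3) with $\Lambda=1$. Here $c_{\alpha,k}>0$, and $\tau_T$ is replaced by $1/T$ when $(k,\alpha)=(2,1)$.*

*(b) Let $q=1$, $K\ge6$, $T\ge1$ and $n^2\ge C(K+\log T)$. There is a family of stationary models, in which the scored pair takes at most $K$ feature values, such that every estimator has $R_T\ge c\,(K/T)\log(1+T/K)$ in one of them. Here $c>0$ is absolute.*

*Proof.* Lemma 5.2 below reduces the problem to choosing a schedule $z_1,\dots,z_T\in\{0,1/R,\dots,1\}^k$ and a prior on functions $\gamma:[0,1]^k\to[0,1]$. It gives the lower bound $(4T)^{-1}\sum_i\mathcal B_i$. Here $\mathcal B_i$ is the Bayes squared error for estimating $\gamma(z_i)$ from $q$ Bernoulli$(\gamma(z_u))$ trials for each $u<i$.

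(a) Let the schedule cycle through the $m^k$ centers $z$ of a grid of cubes of side $1/m$, so $R=2m$. With independent uniform signs $\xi_z$, put
$$\gamma(y)=\frac12+\frac14\sum_z\xi_z\Big(\frac1{2m}-\|y-z\|_\infty\Big)_+^\alpha .$$
The bumps do not overlap, so $\gamma$ has Hölder constant at most one. At a center it equals $1/2\pm\kappa$, where $\kappa=(2m)^{-\alpha}/4$.

Before step $i$, exactly $n_i=q\lfloor(i-1)/m^k\rfloor$ trials depend on $\xi_{z_i}$. Each contributes at most $16\kappa^2$ to the Kullback–Leibler divergence between the two signs. If $n_i\kappa^2\le1/32$, Pinsker's inequality bounds the total variation distance by $1/2$. Every test of the sign then errs with probability at least $1/4$, so $\mathcal B_i\ge\kappa^2/4$.

Choose
$$m=\min\big\{\lceil T^{1/k}\rceil,\ \lceil(2qT)^{1/(2\alpha+k)}\rceil\big\}.$$
If $m$ is the first value, every $n_i$ is zero. If it is the second, $n_i\kappa^2\le qTm^{-k-2\alpha}/16\le1/32$. So the risk is at least
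$$\kappa^2/16\ge c\max\{T^{-2\alpha/k},(qT)^{-2\alpha/(2\alpha+k)}\}.$$
Choosing instead $m=1$, and keeping only $\mathcal B_1$, gives the bound $c/T$.

For $(k,\alpha)=(1,1/2)$ we also need the logarithm. Let $J=\lfloor\log_2(T+1)\rfloor$ and $R=2^J$. Begin the schedule with the midpoints of the dyadic intervals $I$ of lengths $1,1/2,\dots,2^{1-J}$, longest first. Put
$$\gamma=\frac12+c_0\sum_I\xi_I|I|^{1/2}\chi_I,$$
where $\chi_I$ is the tent of height one on $I$ and the $\xi_I$ are independent uniform signs. The sum over intervals of length $2^{-j}$ is bounded by $2^{-j/2}$ and has Lipschitz constant $2^{1+j/2}$. Hence
$$|\gamma(y)-\gamma(y')|\le2c_0\sum_j\min\{2^{-j/2},2^{j/2}|y-y'|\}\le Cc_0|y-y'|^{1/2},$$
and $\gamma$ is admissible for a small absolute $c_0$. Each $\chi_I$ vanishes at all earlier midpoints, so $\xi_I$ is independent of the earlier data and the other signs. The Bayes error at the midpoint of $I$ is therefore at least $c_0^2|I|$. These errors sum to $c_0^2J\ge c\log(2T)$.

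All three schedules have $R\le4T^{1/k}$. Taking the one with the largest bound proves (a).

(b) Take $k=1$ and $R=\lfloor K/6\rfloor$. Cycle through $1/R,\dots,1$, and give $\gamma$ independent uniform values at these points. The Bayes squared error for a uniform Bernoulli parameter after $l$ trials is $1/(6(l+2))$. Hence
$$\sum_i\mathcal B_i\ge\frac16\sum_{u=0}^{T-1}\frac1{2+u/R}\ge\frac R6\log\Big(1+\frac T{2R}\Big).$$
By Lemma 5.2, the scored pair takes at most $3(R+1)\le K$ feature values. □

**Lemma 5.2** (Embedding a schedule). *Fix $z_1,\dots,z_T\in\{0,1/R,\dots,1\}^k$, and let $(n-1)(n-2)\ge q+kR+2\lceil\log_24T\rceil$. There are features, a summary $\phi$, and a stationary model for each $\gamma$, with the following properties.*

1. *The link function $g$ satisfies (3) with the Hölder exponent and constant of $\gamma$.*
2. *Under any prior on $\gamma$, every estimator has Bayes risk at least $(4T)^{-1}\sum_i\mathcal B_i$ at time $T$.*
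3. *If $q=1$ and the schedule has $L$ distinct points, the scored pair takes at most $3(L+1)$ feature values.*

*Proof.* Let $S=\{\mathsf{on},\mathsf{off},\mathsf{query},1,\dots,k\}$, and let $\phi(Q)_l=\min\{1,\eta(l)/R\}$ for $l=1,\dots,k$. Set $g(\mathsf{on},Q)=1$ and $g(\mathsf{query},Q)=\gamma(\phi(Q))$, and set $g=0$ otherwise. Property 1 is immediate.

Choose a hub node, and give all pairs into and out of it the feature $\mathsf{on}$ permanently. Every two-hop neighborhood is then the whole graph, so a pair feature may be any function of $G_t$ and the pair's label. Among the other pairs, reserve three disjoint groups.

- *Clock.* A group of $2\lceil\log_24T\rceil$ pairs stores a number $c_t\in\{1,\dots,4T\}$ in binary, together with the complementary bits. Their features are $\mathsf{on}$ or $\mathsf{off}$, chosen so that the clock advances cyclically by one.
- *Markers.* There are $k$ sets of $R$ pairs. When the next clock value is $i\le T$, exactly $Rz_{i,l}$ pairs of set $l$ have feature $l$.
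- *Scored pairs.* These $q$ pairs have feature $\mathsf{query}$ when $c_t\le T$.

All unspecified features are $\mathsf{off}$. A datacube counts the pair features of the preceding step, so every datacube has summary $z_i$ when $c_t=i\le T$. Running the process over all integer times, with a uniform clock phase, makes it stationary.

For each $i\le T$, the event $c_T=i$ has probability $1/(4T)$, independently of $\gamma$. On this event, the observed snapshots $G_{-1},\dots,G_T$ contain no outcomes from earlier cycles of the schedule. Their only random edges are $q$ trials at each of $z_1,\dots,z_{i-1}$, and the target is $\gamma(z_i)$. This proves property 2.

For property 3, note that the number of $\mathsf{on}$ pairs is constant. The scored pair's feature is therefore determined by two things. The first is the current schedule point, or its absence. The second is whether the pair was $\mathsf{off}$, a linked $\mathsf{query}$, or an unlinked $\mathsf{query}$ in the last transition. □

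The construction also shows why a guarantee at one fixed time needs a condition such as stationarity if it is to be uniform in $n$. Start the clock so that $c_T=1$, and let $\gamma$ be identically 0 or identically 1 with equal probability. Every estimator then has Bayes risk at least $1/4$, however large $T$ is.

## 6. Related Work

The relevant work falls into three groups.

DYNAMIC NETWORKS. The model, the datacubes and the estimator of Section 4 are due to Sarkar et al. (2012; 2014). Their asymptotic theorems are the closest earlier results. Chang et al. (2024) study parametric autoregressive networks with dependent edges and a growing number of nodes. Dufour & Olhede (2026) and Lee et al. (2026) obtain nonparametric rates for graphon-type models. There, edge probabilities depend on latent node variables, whereas here they depend on observed neighborhoods that the edges themselves change.

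REGRESSION UNDER ARBITRARY SAMPLING. Kulkarni & Posner (1995) bound time-averaged nearest-neighbor risk by covering numbers. Hazan & Megiddo (2007) and Kpotufe & Orabona (2013) study related sequential estimators. These works receive one response per step, and we do not claim the time-averaged exponent at $q=1$ as new. Theorem 3.1 determines how the rate changes when many responses arrive together. A similar saturation occurs for functional data on a common design (Cai & Yuan, 2011). Delattre & Gaïffas (2011) treat kernel regression with martingale noise at a fixed point.

Several of our tools are borrowed. Refining a cell once it holds enough data follows contextual zooming (Slivkins, 2014). The weighting in $\tilde g$ is that of Kivinen & Warmuth (1999). Lemma 3.2 is a standard line-crossing bound (see Howard et al., 2020), and the bump prior in Section 5 is classical (see Tsybakov, 2009).

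PREDICTION WITHOUT MIXING. Han et al. (2021) determine the minimax Kullback–Leibler risk for predicting a stationary Markov chain. From them we take the averaging over recent windows in $\bar g$, and the use of an inactive period in lower bounds. They leave open whether the unaveraged add-one estimator is optimal. The stationary part of Theorem 4.1, with Theorem 5.1(b), settles the analogous question for link probabilities under squared loss. It does not address their loss. The summation over states that produces the factor $M$ is the device of Norris et al. (2017, Lemma 2.1).

## 7. Conclusions

Nonparametric link prediction is consistent uniformly in the size of the network, without mixing, at a fixed time for stationary sequences and on average over time in general. Its minimax error has two parts: a noise term that shrinks as more pairs are pooled, and a term for unexplored features that only more snapshots reduce in the worst case. For stationary sequences with finitely many features, the original kernel estimator is already rate-optimal for a single query pair.

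The results have limits. A logarithmic gap remains at $(k,\alpha)=(2,1)$ for large $q$. The estimator of Section 2 needs a valid value of $\rho$, and smoothness above one is not treated. The lower bounds use constructed features, so particular choices such as common-neighbor counts may permit faster rates.
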